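# One Coin Flip Gives Fast and Minimax-Optimal Rates in Distributionally Robust Offline Contextual Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns prices from logged purchases may want them to withstand a shift in the buyer population. For a Kullback–Leibler ambiguity set, continuous prices and $s$-smooth demand, the best known regret from $T$ observations is $\tilde{\mathcal O}(T^{-s/(2s+1)})$. We show that this rate is optimal if the learned policy must be deterministic, and far from optimal otherwise. Against any deterministic policy class of pseudo-dimension $d$, a seller who flips a coin between two learned policies has regret $\tilde{\mathcal O}(d/T)$ for every $s>1$. This needs no margin, unimodality or realizability condition, and the nuisance estimates need not be consistent. Against classes of randomized policies, the same algorithm has regret $\tilde{\mathcal O}((d/T)^{\max\{s/(s+2),\,1-1/s\}})$, which is the root-$T$ rate at $s=2$ and faster beyond it. Lower bounds match both results up to a logarithmic factor, jointly in $T$, $d$ and the ambiguity radius. Thus distributional robustness lowers the minimax regret of offline pricing by a power of $T$.

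## 1. Introduction

Sellers who personalize prices must often choose a pricing rule from past transactions, without new experiments. Off-policy learning (OPL) studies how close such a rule can come to the best rule in a given class (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Because the market can change before deployment, distributionally robust OPL scores a policy by its worst expected revenue over a Kullback–Leibler (KL) ball of radius $\delta$ around the training distribution. With finitely many actions and deterministic policies, the optimal robust regret is of order $T^{-1/2}$ (Si et al., 2023; Kallus et al., 2022).

Continuous prices call for kernel smoothing, which slows the rate (Kallus & Zhou, 2018; Ai et al., 2024; Leung et al., 2025). The best robust guarantee is due to Xu et al. (2026). Their doubly robust learner has regret $\tilde{\mathcal O}(T^{-s/(2s+1)})$ when demand has $s\in\{1,2\}$ derivatives and the product of two nuisance errors decays at that rate. This equals the non-robust rate. It was not known whether the rate can be improved, or how the radius affects it.

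We answer both questions by letting the seller randomize. Consider two equally good prices at distance $\Delta$. The buyers whose valuations lie between them pay under one price and not under the other. A coin flip between the prices reduces the seller's exposure to a reweighting of these buyers, and raises the robust value by order $\sqrt\delta\,\Delta$. A kernel with bandwidth $h$ compares the two prices with bias of order only $h^{s-1}\Delta$. Once $h^{s-1}$ is a small multiple of $\sqrt\delta$, the gain pays for the bias, and the bandwidth need not shrink with $T$. Our contributions make this argument precise for arbitrary policy classes.

**Distributionally Robust Off-policy Evaluation.** We give a doubly robust estimator of the robust value of any randomized pricing policy. Its error in comparing two policies shrinks with the distance between them, uniformly over the class (Section 3).

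**Distributionally Robust Off-policy Learning.** We show that any two policies can be hedged so that the robust value exceeds the smaller of their values by order $\sqrt\delta$ times their distance. Hedging the empirical best policy against one challenger gives regret

$$\tilde{\mathcal O}\Big(\min\Big\{(d/T)^{\frac{s}{2s+1}},\ \tfrac dT\,\delta^{-\frac{s+1}{2(s-1)}}\Big\}\Big)$$

against any deterministic class, for $s>1$ (Section 4). In the setting of Xu et al. (2026) with $s=2$, and against their benchmark, this improves $T^{-2/5}$ to $T^{-1}$. The speed-up does not depend on giving the learner more freedom than the benchmark. Against randomized classes, the rate is still faster than $T^{-s/(2s+1)}$ for every $s>1$.

**Minimax Lower Bounds.** Both rates are optimal in $T$, $d$ and $\delta$, up to a factor of $\log T$. No learner with a deterministic output can beat $T^{-s/(2s+1)}$ (Section 4.3).

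**Table 1.** Regret rates for a fixed radius $\delta>0$. Class complexity is treated as a constant in the first five rows.

| Paper | Actions | Robust? | Benchmark | Output | Regret |
|---|---|---|---|---|---|
| Si et al. (2023) | Discrete | Yes | Deterministic | Deterministic | $\Theta(T^{-1/2})$ |
| Ai et al. (2024) | Continuous | No | Deterministic | Deterministic | $\tilde{\mathcal O}(T^{-s/(2s+1)})$ |
| Leung et al. (2025) | Continuous | Yes | Deterministic | Deterministic | $\mathcal O(T^{-1/4})$ |
| Xu et al. (2026), $s=1,2$ | Continuous | Yes | Deterministic | Deterministic | $\tilde{\mathcal O}(T^{-s/(2s+1)})$ |
| This paper, $s\ge1$ | Continuous | Yes | Deterministic | Deterministic | $\Omega(T^{-s/(2s+1)})$ |
| This paper, $s>1$ | Continuous | Yes | Deterministic | Two prices | $\tilde\Theta(d/T)$ |
| This paper, $s\ge1$ | Continuous | Yes | Randomized | Randomized | $\tilde\Theta\big((d/T)^{\max\{\frac s{s+2},\,1-\frac1s\}}\big)$ |

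### 1.1. Related Work

**Off-Policy Evaluation/Learning.** The closest work is Xu et al. (2026), whose robust objective and kernel-based doubly robust approach we adopt. Other recent work on robust OPL treats observational data (Mandal, 2026) and optimal-transport ambiguity (Luong et al., 2026). Rates faster than $T^{-1/2}$ in policy learning have been obtained from margin conditions (Luedtke & Chambaz, 2020) or from a penalty on the policy (Zhao et al., 2025). We use neither. Online non-robust pricing with smooth demand is treated by Gong et al. (2026).

**Randomized Pricing.** Randomization is known to improve worst-case performance (Bergemann & Schlag, 2011; Delage et al., 2019; Guan & Mišić, 2026). Our last lower bound uses the equal-revenue worst case familiar from that literature. To our knowledge, the effect of randomization on the learning rate in KL-robust pricing has not been studied.

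**Aggregation.** For strongly convex losses, combining two predictors gives fast rates that no single member of the class can guarantee (Audibert, 2007; Mendelson, 2019). Bousquet & Zhivotovskiy (2021) obtain a similar effect in classification through abstention. Our two-step algorithm follows this template. The new ingredients are the curvature of the robust pricing objective, which holds even where valuations have no density, and its use to absorb kernel bias and nuisance error.

## 2. Problem Formulation

### 2.1. Offline Contextual Pricing

A buyer has a context $X\in\mathcal X$ and a valuation $V\in\mathbb R$, with joint law $\mathbf P_0$. Prices lie in $\mathcal P=[p_{\min},1]$, where $0<p_{\min}<1$. The demand is $D(x,p)=\mathbf P_0(V\ge p\mid X=x)$. The data are $T\ge3$ independent copies of $(X,P,Y)$, where $P\in\mathcal P$ is the logged price and $Y=\mathbf 1\{V\ge P\}$.

**Assumption 2.1** (Unconfoundedness). $P$ and $V$ are independent given $X$.

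**Assumption 2.2** (Overlap). Given $X=x$, the logged price has a density $\pi_0(\cdot\mid x)$ on $\mathcal P$ with values in $[\eta,1/\eta]$, for some $\eta>0$.

**Assumption 2.3.** On $\mathcal X\times\mathcal P$ we have $\underline\rho\le 1-D\le\overline\rho$, for some $\underline\rho,\overline\rho\in(0,1)$.

**Assumption 2.4** (Smoothness). Let $s\ge1$ and $\ell=\lceil s\rceil-1$. For every $x$, the derivatives of $D(x,\cdot)$ of orders $1,\dots,\ell$ are bounded by $L$ on $\mathcal P$. The derivative of order $\ell$ is $(s-\ell)$-Hölder with constant $L$.

In particular, $D(x,\cdot)$ is $L$-Lipschitz. The model $V=f(X)+Z$ of Xu et al. (2026) is the case $D(x,p)=1-F_Z(p-f(x))$. We do not need additivity or any regularity in $x$.

### 2.2. Distributionally Robust Performance

A *policy* is a measurable map $\pi:\mathcal X\times[0,1]\to\mathcal P$. The seller posts $\pi(X,U)$, where $U$ is her own uniform random number, independent of the buyer. The policy is *deterministic* if it ignores $U$. A buyer $(x,v)$ pays on average

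$$r_\pi(x,v)=\int_0^1\pi(x,u)\,\mathbf 1\{\pi(x,u)\le v\}\,du .$$

The robust value, and the regret against a class $\Pi$, are

$$R_\delta(\pi)=\inf_{\mathrm{KL}(\mathbf Q\|\mathbf P_0)\le\delta}\mathbb E_{\mathbf Q}\,r_\pi(X,V),\qquad \mathrm{Reg}(\pi)=\sup_{\pi'\in\Pi}R_\delta(\pi')-R_\delta(\pi).$$

For deterministic policies these are the definitions of Xu et al. (2026). The shift acts on the buyers and not on the seller's coin. The learned policy may lie outside $\Pi$, so its regret can be negative.

**Assumption 2.5** (Policy Class Complexity). As a class of functions on $\mathcal X\times[0,1]$, $\Pi$ has pseudo-dimension at most $d$, where $d\ge1$.

Throughout, $0<\delta\le\bar\delta<-\log\overline\rho$. This is the condition that Xu et al. (2026) give for a positive robust value. We write

$$\gamma=\sqrt\delta .$$

Positive constants $c,C,c_1,\dots$ depend only on $(p_{\min},\eta,\underline\rho,\overline\rho,s,L,\bar\delta)$, and never on $\delta$, $d$ or $T$. Unnumbered constants may change between lines. As usual, we take suprema to be measurable and empirical maxima to be attained.

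We use the standard KL dual (Hu & Hong, 2013), scaled so that it behaves uniformly in $\delta$. For $\xi=(a,\beta)$ with $a>0$, define

$$\varphi_\xi(r)=r-\gamma a\Big(1+\chi\Big(\frac{\beta-r}{a}\Big)\Big),\qquad \chi(z)=\frac{e^{\gamma z}-1-\gamma z}{\gamma^2},\qquad W(\pi,\xi)=\mathbb E\,\varphi_\xi(r_\pi(X,V)).$$

**Lemma 2.6.** *Under Assumption 2.3 there is a constant $a_0\in(0,1)$ such that the following holds for every policy $\pi$, with $\Xi=[a_0,1]\times[0,1]$.*

*(i) $R_\delta(\pi)=\max_{\xi\in\Xi}W(\pi,\xi)\ge c$, and $W(\pi,\cdot)$ is $c\gamma$-strongly concave on $\Xi$.*

*(ii) Let $\mathbf Q_{\pi,a}$ have $\mathbf P_0$-density proportional to $e^{-\gamma r_\pi/a}$. Then $\mathrm{KL}(\mathbf Q_{\pi,a}\|\mathbf P_0)$ is strictly decreasing in $a$ and equals $\delta$ at some $a\in[a_0,1]$. For this $a$, the law $\mathbf Q_{\pi,a}$ attains the infimum defining $R_\delta(\pi)$, and its density is within $C\gamma$ of one.*

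Next we measure distances between policies. Let $M^\pi_x$ be the distribution function of $\pi(x,U)$, and put

$$\Delta_x(\pi,\pi')=\int_{\mathcal P}(M_x^\pi-M_x^{\pi'})^2\,dp,\qquad w_x(\pi,\pi')=\int_{\mathcal P}|M_x^\pi-M_x^{\pi'}|\,dp,\qquad \Delta(\pi,\pi')=\mathbb E\,\Delta_X(\pi,\pi').$$

We have $w_x\le\sqrt{\Delta_x}\le1$ and $w_x\le\int_0^1|\pi(x,u)-\pi'(x,u)|\,du$. For deterministic policies, $\Delta_x=w_x=|\pi(x)-\pi'(x)|$.

**Lemma 2.7.** *Let $g=r_\pi(x,\cdot)-r_{\pi'}(x,\cdot)$. Then*

$$\int_0^\infty r_\pi(x,v)\frac{dv}{v^2}=1,\qquad \int_0^\infty g(v)^2\frac{dv}{v^2}=\Delta_x,\qquad |g(1)|\le w_x,\qquad \int_{\mathcal P}|g|\le2w_x .$$

*Under Assumption 2.4, also $\mathbb E[\,|g(V)|\mid X=x]\le(1+2L)w_x$.*

## 3. Distributionally Robust Policy Evaluation

### 3.1. Doubly Robust Estimation

Let $\hat D\in[0,1]$ and $\hat\pi_0\in[\eta,1/\eta]$ be estimates of the demand and the logging density. They are fitted on a separate sample and treated as fixed. Their errors enter only through the product

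$$\mathcal E(x)=\sup_{p\in\mathcal P}\,|\hat\pi_0(p\mid x)-\pi_0(p\mid x)|\,|\hat D(x,p)-D(x,p)| ,$$

which is zero when the logging policy is known.

Fix a $C^1$ function $K$ supported in $[0,1]$, with $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j\le\ell$. Let $\iota$ equal one on the left third of $\mathcal P$ and zero on the right third, and be linear in between. For $0<h\le h_0=(1-p_{\min})/3$, set

$$K_h(p,q)=\frac{\iota(p)}hK\Big(\frac{q-p}h\Big)+\frac{1-\iota(p)}hK\Big(\frac{p-q}h\Big).$$

This kernel uses only prices $q\in\mathcal P$, so it is also valid at the boundary.

For a policy $\pi$ and a function $\varphi\in C^1[0,1]$, let $\omega_x$ be the signed measure on $\mathcal P$ with $\omega_x([p_{\min},v])=\varphi(r_\pi(x,v))-\varphi(0)$. By Fubini's theorem,

$$\mathbb E[\varphi(r_\pi(X,V))\mid X=x]=\varphi(0)+\int D(x,p)\,\omega_x(dp). \tag{1}$$

Thus one demand estimate serves every policy and every dual parameter. Put $k_{\pi,\varphi}(x,q)=\int K_h(p,q)\,\omega_x(dp)$, and define the score

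$$\psi_{\pi,\varphi}(x,p,y)=\varphi(0)+\int_{\mathcal P}k_{\pi,\varphi}(x,q)\hat D(x,q)\,dq+\frac{k_{\pi,\varphi}(x,p)}{\hat\pi_0(p\mid x)}\big(y-\hat D(x,p)\big).$$

For a deterministic policy, $k_{\pi,\varphi}(x,q)=[\varphi(\pi(x))-\varphi(0)]K_h(\pi(x),q)$. Writing $\mathbb E_T$ for the sample average, our estimators are

$$\hat W(\pi,\xi)=\mathbb E_T\,\psi_{\pi,\varphi_\xi},\qquad \hat R_\delta(\pi)=\max_{\xi\in\Xi}\hat W(\pi,\xi),\qquad \hat\Delta(\pi,\pi')=\mathbb E_T\,\Delta_X(\pi,\pi').$$

### 3.2. Finite-Sample Analysis

For a confidence parameter $\epsilon\in(0,1)$, write

$$n=\frac{T}{d\log T+\log(1/\epsilon)},\qquad B(x)=h^s+\mathcal E(x).$$

**Theorem 3.1.** *Let Assumptions 2.1–2.5 hold, and let $1/n\le h\le h_0$. With probability at least $1-\epsilon$, all $\pi,\pi'\in\Pi$ satisfy*

$$|\hat R_\delta(\pi)-R_\delta(\pi)|\le C\big(\mathbb EB+(nh)^{-1/2}\big), \tag{2}$$

$$\big|(\hat R_\delta-R_\delta)(\pi)-(\hat R_\delta-R_\delta)(\pi')\big|\le C\Big(\sqrt{\frac{\Delta}{nh^2}}+\frac1{nh}+\mathbb E\Big[B(X)\min\Big\{1,\frac{w_X}h\Big\}\Big]+\mathbb EB\cdot\mathbb Ew_X\Big), \tag{3}$$

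$$|\hat\Delta-\Delta|\le\Delta/2+C/n, \tag{4}$$

*where $\Delta$, $\hat\Delta$ and $w_X$ are evaluated at $(\pi,\pi')$.*

Bound (2) is the type of guarantee used in earlier work. The fast rates come from (3), in which the bias vanishes as the two policies approach each other.

## 4. Distributionally Robust Policy Learning

### 4.1. Learning Algorithm

A fair coin may gain nothing when no valuations lie between the two prices. A small bias in the coin repairs this.

**Definition 4.1** (Hedge). For $\kappa\in(0,1/4]$, the hedge $\pi\oplus\pi'$ is a policy with payment function

$$r_{\pi\oplus\pi'}=\big(1+\kappa\Delta_x(\pi,\pi')\big)\frac{r_\pi+r_{\pi'}}2-\kappa\,(r_\pi-r_{\pi'})^2 .$$

Suppose $\pi$ and $\pi'$ are deterministic and post $p<p'$ at $x$. Then the hedge posts $p$ with probability $\frac12+\frac\kappa2(p'-3p)$, and $p'$ otherwise.

**Lemma 4.2** (Hedging Inequality). *The hedge exists. Under Assumption 2.3 there are constants $c_1,c_2$ such that, with $\kappa=c_1\gamma$, any two policies satisfy*

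$$R_\delta(\pi\oplus\pi')\ge\min\{R_\delta(\pi),R_\delta(\pi')\}+c_2\gamma\,\Delta(\pi,\pi').$$

The constants $a_0,c_1,c_2$ depend only on $(p_{\min},\underline\rho,\overline\rho,\bar\delta)$.

**Algorithm 1** (Hedged Doubly Robust Pricing).

1. **Input:** data, nuisance estimates, radius $\delta$, bandwidth $h$, class $\Pi$.
2. Set $\kappa=c_1\gamma$ and $\lambda=c_2\gamma/2$.
3. Compute the leader $\hat\pi_1\in\arg\max_{\pi\in\Pi}\hat R_\delta(\pi)$.
4. Compute the challenger $\hat\pi_2\in\arg\max_{\pi\in\Pi}\{\hat R_\delta(\pi)+\lambda\hat\Delta(\pi,\hat\pi_1)\}$.
5. **Return** $\hat\pi=\hat\pi_1\oplus\hat\pi_2$.

The algorithm optimizes over $\Pi$ twice and never evaluates the hedge itself.

### 4.2. Statistical Performance Guarantee

**Theorem 4.3.** *Let Assumptions 2.1–2.5 hold, and let $0<h\le h_0$. There is a constant $c_3$ such that, with probability at least $1-\epsilon$, the output of Algorithm 1 satisfies the following.*

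*(i) For any $\Pi$, $\ \mathrm{Reg}(\hat\pi)\le C\big(h^s+\mathbb E\,\mathcal E(X)+(nh)^{-1/2}\big)$.*

*(ii) If $\Pi$ is deterministic, $s>1$ and $h^{s-1}\le c_3\gamma$, then*

$$\mathrm{Reg}(\hat\pi)\le C\Big(\frac1{n\gamma h^2}+\mathbb E\big(\mathcal E(X)-h^s\big)_+\Big).$$

*(iii) For any $\Pi$, with $\bar B=h^s+\|\mathcal E(X)\|_{L_2}$,*

$$\mathrm{Reg}(\hat\pi)\le C\Big(\frac1{n\gamma h^2}+\min\Big\{\bar B,\frac{\bar B^2}{\gamma h^2}\Big\}\Big).$$

For a fixed radius, part (ii) allows a fixed bandwidth. The regret is then $\mathcal O(d\log T/T)$ as soon as the product error $\mathcal E$ is below a fixed constant. Uniform consistency of either nuisance estimate is more than enough.

Knowledge of $s$ and $L$ can also be avoided. Take $h=1/\log T$ and a kernel with one vanishing moment, and suppose $\mathcal E\le h^2$. Part (ii), applied with $\min\{s,2\}$ in place of $s$, gives regret $\mathcal O(d\log^3T/T)$ for large $T$.

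To optimize the bounds, define

$$\mathfrak r_{\rm det}(n,\delta)=\min\Big\{n^{-\frac s{2s+1}},\ n^{-1}\gamma^{-\frac{s+1}{s-1}}\Big\},\qquad \mathfrak r_{\rm rand}(n,\delta)=\min\Big\{n^{-\frac s{2s+1}},\ (n\gamma)^{-\frac s{s+2}},\ \gamma^{-1}n^{-\frac{s-1}s}\Big\}.$$

The second term of $\mathfrak r_{\rm det}$ is omitted when $s=1$.

**Corollary 4.4.** *For a suitable bandwidth, and provided $\mathcal E\le h^s$, Algorithm 1 has regret at most $C\,\mathfrak r_{\rm rand}(n,\delta)$ with probability at least $1-\epsilon$. If $\Pi$ is deterministic, the same holds with $\mathfrak r_{\rm det}$ in place of $\mathfrak r_{\rm rand}$.*

Indeed, take $h$ to be a small constant times $n^{-1/(2s+1)}$ in (i), times $\gamma^{1/(s-1)}$ in (ii), and times $(n\gamma)^{-1/(s+2)}$ or $n^{-1/(2s)}$ in (iii). If such a choice exceeds $h_0$, the claimed bound is trivial, because regret is at most one. Taking $\epsilon=1/T$ gives the same bounds in expectation.

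### 4.3. Minimax Lower Bounds

**Theorem 4.5.** *Fix $s\ge1$. Let $\mathcal P=[1/2,1]$, $\underline\rho=1/8$ and $\overline\rho=7/8$, and let the logging policy be uniform and known. There are constants $L,\delta_1,n_0,c$, depending only on $s$, such that the following holds whenever $0<\delta\le\delta_1$, $d\ge1$ and $T\ge n_0d$. Each supremum is over the laws satisfying Assumptions 2.1–2.4.*

*(i) With a single context and $\Pi$ the class of all fixed prices, every learner with a deterministic output has $\sup\mathbb E\,\mathrm{Reg}(\hat\pi)\ge c\,T^{-s/(2s+1)}$.*

*(ii) There is a deterministic class of pseudo-dimension $d$ against which every learner has $\sup\mathbb E\,\mathrm{Reg}(\hat\pi)\ge c\,\mathfrak r_{\rm det}(T/d,\delta)$.*

*(iii) There is a class of pseudo-dimension at most $d$ against which every learner has $\sup\mathbb E\,\mathrm{Reg}(\hat\pi)\ge c\,\mathfrak r_{\rm rand}(T/d,\delta)$.*

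Part (i) has no contexts, so it lies in the additive model of Xu et al. (2026). Their rate is therefore optimal in $T$ among deterministic outputs, and randomization is necessary for any polynomial improvement.

Parts (ii) and (iii) concern the general model of Section 2, and they match Corollary 4.4 up to a factor of $\log T$. They also locate a transition. Below $\delta\asymp(d/T)^{2(s-1)/(2s+1)}$, the minimax regret equals the non-robust rate. Above it, the minimax regret decreases polynomially in $\delta$. At $s=1$ the rate stays at $(d/T)^{1/3}$, so the condition $s>1$ is needed.

The speed-up is not specific to the KL divergence.

**Proposition 4.6.** *Let $\Phi:[0,\infty)\to[0,\infty]$ be convex and infinitely differentiable near $1$, with $\Phi(1)=0$ and $\Phi''(1)=1$. Replace KL by the divergence $\mathbb E\,\Phi(d\mathbf Q/d\mathbf P_0)$ over $\mathbf Q\ll\mathbf P_0$. Set $\chi(z)=\gamma^{-2}(\Phi^*(\gamma z)-\gamma z)$, where $\Phi^*$ is the convex conjugate. If $\bar\delta$ is a small enough constant, then Theorem 4.3, Corollary 4.4 and Theorem 4.5(ii) remain true, with constants that also depend on $\Phi$.*

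## 5. Conclusion

We determined the minimax regret of KL-robust offline pricing over classes of bounded pseudo-dimension, up to a logarithmic factor. The rate $T^{-s/(2s+1)}$ is the cost of posting a single price. Hedging between two prices lowers it to $d/T$, because the jump in revenue at the buyer's valuation makes hedging profitable to first order.

The lower bounds are proved for radii below a constant, and the logarithmic gap remains open. Our results are statistical. As in earlier work, the optimization over $\Pi$ is in general non-convex.

## Impact Statement

Randomized pricing can show different prices to buyers with the same features. Whether this is acceptable depends on the market and its rules, which our objective does not capture.

## A. Proof of Results in Section 2

**Proof of Lemma 2.6.** Write $r=r_\pi(X,V)\in[0,1]$. We have $r=0$ on $\{V<p_{\min}\}$, which has probability at least $\underline\rho$. We have $r\ge p_{\min}$ on $\{V\ge1\}$, which has probability at least $1-\overline\rho$.

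**Step 1. The tilt.** Let $\mathbf Q_\theta$ have density proportional to $e^{-\theta r}$. Differentiating in $\theta$ gives

$$I(\theta):=\mathrm{KL}(\mathbf Q_\theta\|\mathbf P_0)=\int_0^\theta t\,\mathrm{Var}_{\mathbf Q_t}(r)\,dt,$$

so $I$ is strictly increasing. Also $\mathbf Q_\theta(V\ge1)\le e^{-\theta p_{\min}}/\underline\rho$. Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. For large $\theta$, data processing gives

$$I(\theta)\ge\mathrm{kl}\big(e^{-\theta p_{\min}}/\underline\rho\ \big\|\ 1-\overline\rho\big),$$

and the right side tends to $-\log\overline\rho>\bar\delta$. Hence $I(\theta^*)=\delta$ for some $\theta^*\le\theta_0$, where $\theta_0$ is a constant.

For $t\le\theta_0$ the density of $\mathbf Q_t$ is at least $e^{-\theta_0}$, so $c\le\mathrm{Var}_{\mathbf Q_t}(r)\le1/4$. Therefore $c\,\theta^{*2}\le\gamma^2\le\theta^{*2}/8$. This shows that $a^*=\gamma/\theta^*$ lies in $[a_0,1]$ for a constant $a_0$, and that the density of $\mathbf Q_{\theta^*}$ is within $C\gamma$ of one.

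**Step 2. Duality.** Let $\Phi(t)=t\log t-t+1$, so that $\Phi^*(y)=e^y-1$. Let $Z$ be the density of any $\mathbf Q$ in the ball, and put $z=(\beta-r)/a$. The Fenchel–Young inequality gives

$$\gamma zZ\le\Phi(Z)+\Phi^*(\gamma z)=\Phi(Z)+\gamma z+\gamma^2\chi(z). \tag{5}$$

Taking expectations and using $\mathbb E\Phi(Z)\le\gamma^2$ yields $\mathbb E_{\mathbf Q}r\ge W(\pi,\xi)$.

Equality holds for $\mathbf Q=\mathbf Q_{\theta^*}$, $a=a^*$ and $\beta=-\log(\mathbb Ee^{-\theta^*r})/\theta^*\in[0,1]$, because then $Z=e^{\gamma z}$. Thus $R_\delta(\pi)=\max_\Xi W(\pi,\cdot)=\mathbb E_{\mathbf Q_{\theta^*}}r\ge c$.

**Step 3. Concavity.** For $\xi\in\Xi$ and $r\in[0,1]$ we have $|z|\le1/a_0$. On this range, uniformly in $\gamma$,

$$\chi''\ge c,\qquad \max_{0\le j\le3}|\chi^{(j)}|\le C,\qquad c\le\varphi_\xi'(r)\le C. \tag{6}$$

The second derivative of $-W(\pi,\cdot)$ in the direction $(y_1,y_2)$ is

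$$\frac\gamma a\,\mathbb E\big[\chi''(z)(y_2-zy_1)^2\big]\ge c\gamma\big(\mathrm{Var}(z)\,y_1^2+(y_2-y_1\mathbb Ez)^2\big)\ge c\gamma(y_1^2+y_2^2),$$

since $\mathrm{Var}(z)\ge c$ and $|\mathbb Ez|\le C$. ∎

**Proof of Lemma 2.7.** Let $\mu,\mu'$ be the two price laws at $x$. For prices $p,p'$,

$$\int_p^\infty\frac{p}{v^2}\,dv=1,\qquad \int_{\max\{p,p'\}}^\infty\frac{pp'}{v^2}\,dv=\min\{p,p'\}=\int_0^\infty\mathbf 1\{p>q\}\mathbf 1\{p'>q\}\,dq .$$

Integrate the first identity against $\mu$, and the second against $(\mu-\mu')\otimes(\mu-\mu')$. This gives the two equalities.

The next two bounds follow from $r_\pi(x,v)=vM^\pi_x(v)-\int_{p_{\min}}^vM_x^\pi$ on $\mathcal P$, together with $M^\pi_x(1)=1$. Finally, $g$ vanishes below $p_{\min}$ and is constant on $[1,\infty)$. On $[p_{\min},1)$ the conditional density of $V$ is at most $L$, which gives the last bound. ∎

## B. Proof of Results in Section 3

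**Proof of Theorem 3.1.** Let $\mathcal F$ consist of the functions $\varphi_\xi$, $\gamma^{-1}\partial_a\varphi_\xi$ and $\gamma^{-1}\partial_\beta\varphi_\xi$, for $\xi\in\Xi$. By (6), every $\varphi\in\mathcal F$ has $\|\varphi'\|_\infty\le C$. In each of the three families, $\varphi'$ is $C$-Lipschitz in $\xi$ for the supremum norm. Define

$$\mathcal Z(\pi,\varphi)=\mathbb E_T\psi_{\pi,\varphi}-\mathbb E\varphi(r_\pi).$$

This is linear in $\varphi$ and vanishes on constants, so we may assume $\varphi(0)=0$. A tilde denotes the difference between a quantity for $\pi$ and the same quantity for $\pi'$.

**Step 1. The weights.** Fix $x$ and $\varphi\in\mathcal F$, and take norms in $q\in\mathcal P$. We have $|K_h|\le C/h$ and $|\partial_pK_h|\le C/h^2$, and both vanish when $|p-q|>h$. Since $r_\pi(x,\cdot)$ is monotone, $\omega_x$ has total variation at most $C$. Hence

$$\|k\|_\infty\le C/h,\qquad\|k\|_1\le C .$$

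The distribution function of $\tilde\omega_x$ is $G=\varphi(r_\pi)-\varphi(r_{\pi'})$, and $|G|\le C|r_\pi-r_{\pi'}|$. For every Lipschitz function $b$ on $\mathcal P$,

$$\int b\,d\tilde\omega_x=b(1)G(1)-\int_{\mathcal P}b'(p)G(p)\,dp . \tag{7}$$

Taking $b=K_h(\cdot,q)$ gives

$$|\tilde k(x,q)|\le\frac Ch|G(1)|\,\mathbf 1\{q\ge1-h\}+\frac C{h^2}\int_{\mathcal P}|G(p)|\,\mathbf 1\{|p-q|\le h\}\,dp .$$

Lemma 2.7 and Young's convolution inequality now give

$$\|\tilde k\|_1\le C\min\{1,w_x/h\},\qquad\|\tilde k\|_2^2\le C\Delta_x/h^2,\qquad\|\tilde k\|_\infty\le Cw_x/h^2 .$$

By overlap, it follows that

$$|\psi|\le C/h,\qquad \mathbb E\psi^2\le C/h,\qquad \mathbb E\tilde\psi^2\le C\Delta/h^2,\qquad|\tilde\psi|\le Cw_x/h^2 . \tag{8}$$

**Step 2. Bias.** Let $b_x(p)=\int K_h(p,q)D(x,q)\,dq-D(x,p)$. Then $b_x=\iota b_++(1-\iota)b_-$, where

$$b_\pm(p)=\int K(y)\,[D(x,p\pm hy)-D(x,p)]\,dy .$$

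Taylor's theorem, applied to $D$ and to $\partial_pD$, gives $|b_x|\le Ch^s$ and $|b_x'|\le Ch^{s-1}$. For $s=1$ the second bound holds almost everywhere, because $D$ is Lipschitz.

By (1) and unconfoundedness,

$$\mathbb E[\psi-\varphi(r_\pi)\mid X=x]=\int b_x\,d\omega_x+\int_{\mathcal P}k\,\Big(\frac{\pi_0}{\hat\pi_0}-1\Big)(D-\hat D)\,dq .$$

This is at most $CB(x)$ in absolute value. By (7), Lemma 2.7 and Step 1, its values at $\pi$ and $\pi'$ differ by at most $CB(x)\min\{1,w_x/h\}$.

**Step 3. Concentration.** Consider the three classes $\{ch\psi_{\pi,\varphi}\}$, $\{ch(\psi_{\pi,\varphi}-\psi_{\pi',\varphi})\}$ and $\{\Delta_x(\pi,\pi')\}$. They are bounded by one for small $c$.

A $[0,1]$-valued class of pseudo-dimension $d$ has an $L_1$ cover of radius $t\le1$ by at most $e(d+1)(2e/t)^d$ of its members, under any probability measure (Haussler, 1995). Given a finitely supported law of the data, apply this to $\Pi$ under the product of its context marginal and the uniform law, with $t=c/T^2$. Also cover $\Xi$ with radius $c/T$.

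Since $h\ge1/T$, the last bound in (8) shows that $h\psi$ changes by at most $CTw_x$ when the policy changes. By linearity, it changes by at most $C\|\varphi_1'-\varphi_2'\|_\infty$ when $\varphi_1$ is replaced by $\varphi_2$. Similarly, $\Delta_x$ changes by at most $2w_x$ when one of its policies changes. Each class therefore has an $L_1$ cover of radius $1/T$ with logarithmic size at most $Cd\log T$.

Apply Lemma D.1 to the three classes. The third gives (4), since $\mathbb E\Delta_X^2\le\Delta$. The first two, with (8), Step 2 and $nh\ge1$, give

$$|\mathcal Z(\pi,\varphi)|\le\varepsilon_h:=C\big(\mathbb EB+(nh)^{-1/2}\big), \tag{9}$$

$$|\mathcal Z(\pi,\varphi)-\mathcal Z(\pi',\varphi)|\le C\Big(\sqrt{\frac\Delta{nh^2}}+\frac1{nh}+\mathbb E\Big[B(X)\min\Big\{1,\frac{w_X}h\Big\}\Big]\Big) \tag{10}$$

for all $\pi,\pi'\in\Pi$ and $\varphi\in\mathcal F$. Bound (2) follows from (9) and Lemma 2.6.

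**Step 4. The dual parameters.** For $\tau\in[0,1]$, let $W_\tau=\tau W(\pi,\cdot)+(1-\tau)W(\pi',\cdot)$, with maximizer $\xi_\tau$ on $\Xi$. Define $\hat W_\tau$ and a maximizer $\hat\xi_\tau$ in the same way. Put $A=W(\pi,\cdot)-W(\pi',\cdot)$ and $\hat A=\hat W(\pi,\cdot)-\hat W(\pi',\cdot)$.

The function $\tau\mapsto\max_\Xi W_\tau$ is convex and Lipschitz, with subgradient $A(\xi_\tau)$. The same holds with hats. Hence

$$(\hat R_\delta-R_\delta)(\pi)-(\hat R_\delta-R_\delta)(\pi')=\int_0^1(\hat A-A)(\hat\xi_\tau)\,d\tau+\int_0^1\big[A(\hat\xi_\tau)-A(\xi_\tau)\big]\,d\tau .$$

The first integrand is bounded by (10).

For the second, (9) applied to the two derivative families shows that $\hat W_\tau-W_\tau$ is $2\gamma\varepsilon_h$-Lipschitz on $\Xi$. Strong concavity of $W_\tau$ then gives

$$c\gamma|\hat\xi_\tau-\xi_\tau|^2\le W_\tau(\xi_\tau)-W_\tau(\hat\xi_\tau)\le(\hat W_\tau-W_\tau)(\hat\xi_\tau)-(\hat W_\tau-W_\tau)(\xi_\tau)\le2\gamma\varepsilon_h|\hat\xi_\tau-\xi_\tau| .$$

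So $|\hat\xi_\tau-\xi_\tau|\le C\varepsilon_h$. By (6) and Lemma 2.7, $|\nabla A|\le C\gamma\,\mathbb E|r_\pi-r_{\pi'}|\le C\,\mathbb Ew_X$. The second integrand is therefore at most $C\varepsilon_h\,\mathbb Ew_X$ in absolute value. Since $\mathbb Ew_X\le\sqrt\Delta$, this proves (3). ∎

## C. Proof of Results in Section 4

### C.1. Upper Bounds

**Proof of Lemma 4.2.** Write $r,r'$ for the two payment functions, $R,R'$ for the robust values, and $\bar r=(r+r')/2$.

**Step 1. Existence.** Fix $x$. Let $\mu,\mu'$ be the price laws, and put $g=r-r'$ and $G(p)=g(p)+g(p-)\in[-2,2]$. Since $\kappa\le1/4$, the measure

$$\nu=\Big(\frac{1+\kappa\Delta_x}2-\kappa G\Big)\mu+\Big(\frac{1+\kappa\Delta_x}2+\kappa G\Big)\mu'$$

is nonnegative. We have $d(g^2)=G\,dg$ and $dg=p\,d(\mu-\mu')$. Therefore

$$\int_{p\le v}p\,\nu(dp)=(1+\kappa\Delta_x)\bar r(v)-\kappa g(v)^2 .$$

Integrate both sides against $dv/v^2$. By Lemma 2.7, the total mass of $\nu$ is $1+\kappa\Delta_x-\kappa\Delta_x=1$. The quantile function of $\nu$ defines the hedge.

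**Step 2. Gain from averaging.** Let $(a,\beta)$ and $(a',\beta')$ be the optimal dual parameters of the two policies, with midpoint $\bar\xi=(\bar a,\bar\beta)$. Put

$$z=\frac{\beta-r}a,\qquad z'=\frac{\beta'-r'}{a'},\qquad S=\mathbb E(z-z')^2 .$$

Then $(\bar\beta-\bar r)/\bar a=(az+a'z')/(a+a')$. Both weights in this average are at least $a_0/2$. Since $\chi''\ge c$,

$$\mathbb E\,\varphi_{\bar\xi}(\bar r)\ge\frac{R+R'}2+c\gamma S. \tag{11}$$

**Step 3. Effect of the bias in the coin.** By the mean value theorem and (6),

$$\varphi_{\bar\xi}(r_{\pi\oplus\pi'})-\varphi_{\bar\xi}(\bar r)\ge c\kappa\Delta_X\bar r-C\kappa(r-r')^2 .$$

Also $\mathbb E[\bar r\mid X]\ge p_{\min}(1-\overline\rho)$. With Lemma 2.6 and (11), this gives

$$R_\delta(\pi\oplus\pi')\ge\frac{R+R'}2+c\gamma S+c\kappa\Delta-C\kappa\,\mathbb E(r-r')^2. \tag{12}$$

**Step 4. The loss term.** On $\{V<p_{\min}\}$ we have $z-z'=\beta/a-\beta'/a'$. This constant is therefore at most $\sqrt{S/\underline\rho}$ in absolute value, and so

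$$\|r/a-r'/a'\|_{L_2}\le C\sqrt S .$$

Next, $R/a=\mathbb E[r/a]-\gamma-\gamma\,\mathbb E\chi(z)$, and likewise for $R'/a'$. Hence $|R/a-R'/a'|\le C\sqrt S$. Since $R\ge c$ and $a,a'\in[a_0,1]$, we obtain $|a-a'|\le C(\sqrt S+|R-R'|)$. The identity $r-r'=a(r/a-r'/a')+(a/a'-1)r'$ now yields

$$\mathbb E(r-r')^2\le C\big(S+(R-R')^2\big)\le C\big(S+|R-R'|\big).$$

Insert this in (12), and write $(R+R')/2=\min\{R,R'\}+|R-R'|/2$. If $\kappa=c_1\gamma$ with $c_1$ small, the loss is at most $c\gamma S+|R-R'|/2$. The term $c\kappa\Delta$ remains. ∎

**Proof of Theorem 4.3.** If $nh<1$, all three bounds are trivial, because regret is at most one. Otherwise, work on the event of Theorem 3.1.

**Step 1. A reduction.** Suppose that, for some $\varepsilon\ge0$ and all $\pi,\pi'\in\Pi$,

$$\big|(\hat R_\delta-R_\delta)(\pi)-(\hat R_\delta-R_\delta)(\pi')\big|\le\tfrac\lambda2\Delta(\pi,\pi')+\varepsilon. \tag{13}$$

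We claim that $\mathrm{Reg}(\hat\pi)\le2\varepsilon+C/n$. Let $\Delta_{12}=\Delta(\hat\pi_1,\hat\pi_2)$. For any $\pi\in\Pi$, by (13), (4) and the choice of $\hat\pi_2$,

$$\begin{aligned}R_\delta(\pi)-R_\delta(\hat\pi_1)&\le\hat R_\delta(\pi)+\lambda\hat\Delta(\pi,\hat\pi_1)-\hat R_\delta(\hat\pi_1)+\varepsilon+C/n\\&\le\hat R_\delta(\hat\pi_2)-\hat R_\delta(\hat\pi_1)+\tfrac32\lambda\Delta_{12}+\varepsilon+C/n .\end{aligned}$$

By the choice of $\hat\pi_1$ and by (13),

$$\hat R_\delta(\hat\pi_2)-\hat R_\delta(\hat\pi_1)\le\min\{0,\,R_\delta(\hat\pi_2)-R_\delta(\hat\pi_1)\}+\tfrac\lambda2\Delta_{12}+\varepsilon .$$

Since $2\lambda=c_2\gamma$, these inequalities and Lemma 4.2 give

$$R_\delta(\pi)\le\min\{R_\delta(\hat\pi_1),R_\delta(\hat\pi_2)\}+c_2\gamma\Delta_{12}+2\varepsilon+C/n\le R_\delta(\hat\pi)+2\varepsilon+C/n .$$

**Step 2. Verifying (13).** For part (i), use (2) twice.

For the other parts, use (3). Its first two terms contribute at most $\frac\lambda4\Delta+C/(n\gamma h^2)$. It remains to bound $C\mathcal B$, where

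$$\mathcal B=\mathbb E\big[B(X)\min\{1,w_X/h\}\big]+\mathbb EB\cdot\mathbb Ew_X .$$

In part (ii) we have $w_x=\Delta_x$. Since $B\le2h^s+(\mathcal E-h^s)_+$,

$$\mathcal B\le4h^{s-1}\Delta+2\,\mathbb E(\mathcal E-h^s)_+ .$$

If $c_3$ is small, then $4Ch^{s-1}\le\lambda/4$, and (13) holds with the claimed $\varepsilon$.

In part (iii), the Cauchy–Schwarz inequality and $\mathbb Ew_X^2\le\Delta$ give $\mathcal B\le2\bar B\min\{1,\sqrt\Delta/h\}$. Hence

$$C\mathcal B\le\tfrac\lambda4\Delta+C\min\{\bar B,\ \bar B^2/(\gamma h^2)\}.$$

In every part, the term $C/n$ is dominated by the stated bound. ∎

### C.2. Lower Bounds

**Proof of Theorem 4.5.** Here $n=T/d$ and $\bar\delta=1/10$. We specify each law through its demand on $\mathcal P$, placing mass $D(x,1)$ at $V=1$ and mass $1-D(x,1/2)$ at $V=0$. How these masses are spread over $[1,\infty)$ and $(-\infty,1/2)$ affects neither the data nor the values.

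The perturbations have a small constant amplitude $\vartheta\le1/20$. We choose $L$ first, then $\vartheta$, and then $\delta_1$ and $n_0$. In each part, the last two choices ensure $h\le1/4$.

To check smoothness we use one fact repeatedly. If the derivatives of a function of orders $j=1,\dots,\ell+1$ are $\mathcal O(h^{s-j})$, then it satisfies Assumption 2.4 uniformly in $h$. For $s=1$ this is immediate. For $s>1$, increments of the $\ell$-th derivative over a distance $t$ are at most $C\min\{h^{s-\ell},h^{s-\ell-1}t\}\le Ct^{s-\ell}$.

Fix a smooth odd function $\zeta$ supported in $[-1,1]$, with $|\zeta|\le1=\zeta(1/2)$. In parts (i) and (ii), write $y=(p-3/4)/h$.

**Part (i).** By data processing, a fixed price $p$ with demand $D$ has robust value $pq$, where $q<D$ solves $\mathrm{kl}(q\|D)=\gamma^2$.

Write $\mathrm{kl}(q\|D)=(D-q)^2H(q,D)$, with $H$ smooth and positive, and apply the implicit function theorem to $(D-q)\sqrt H=\gamma$. For $q\in[1/5,3/5]$ and small $\gamma$, the solution $D=\mathsf D_\gamma(q)$ is jointly smooth in $(q,\gamma)$, and $\mathsf D_0(q)=q$. So $\mathsf D_\gamma$ is increasing, and its derivatives are bounded uniformly in $\gamma$.

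Take $h=T^{-1/(2s+1)}$ and

$$D_\pm(p)=\mathsf D_\gamma\Big(\frac{1/4\pm\vartheta h^s\zeta(y)}p\Big).$$

These demands are decreasing and satisfy Assumptions 2.3 and 2.4. Also $\|D_+-D_-\|_2^2\le C\vartheta^2h^{2s+1}$. The robust value of $p$ is $1/4\pm\vartheta h^s\zeta(y)$, so its regret is $\vartheta h^s(1\mp\zeta(y))$. Lemma D.2, with $d=m=1$ and $\theta=2\vartheta h^s$, gives the claim.

**Part (ii).** The contexts are $0,1,\dots,d$. Let $\Pi$ be the class of all deterministic policies with $\pi(0)=1$, which has pseudo-dimension $d$. Context $0$ has probability $1-m$ and demand identically $1/2$. Each context $j\ge1$ has probability $m/d$ and demand $D_{\sigma_j}$, where $\sigma\in\{+,-\}^d$ and

$$pD_\pm(p)=\tfrac14+\vartheta h^s\big(\pm2\zeta(y)-\sqrt{1+y^2}\big).$$

For small $\vartheta$, these demands are decreasing and satisfy Assumptions 2.3 and 2.4. Again $\|D_+-D_-\|_2^2\le C\vartheta^2h^{2s+1}$.

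Let $p_\pm=3/4\pm h/2$. Let $\pi_\sigma\in\Pi$ post $p_{\sigma_j}$ in context $j$, and let $\mathbf Q$ be its worst-case law. Every policy $\pi$ satisfies

$$\mathrm{Reg}(\pi)\ge R_\delta(\pi_\sigma)-R_\delta(\pi)\ge\mathbb E_{\mathbf Q}[r_{\pi_\sigma}-r_\pi].$$

Context $0$ contributes a nonnegative amount, because there $V\in\{0,1\}$.

Now consider a price $p$ posted in a context $j\ge1$ with $\sigma_j=\pm$. By Lemmas 2.6(ii) and 2.7, replacing $\mathbf Q$ by $\mathbf P_0$ changes its contribution by at most $(m/d)\,C_1\gamma|p-p_\pm|$. Also $|p-p_\pm|\le2h\sqrt{1+y^2}$. The contribution is therefore at least $m/d$ times

$$\vartheta h^s\Big(2\mp2\zeta(y)+\sqrt{1+y^2}-\tfrac{\sqrt5}2\Big)-2C_1\gamma h\sqrt{1+y^2}\ \ge\ \vartheta h^s\Big(2-\tfrac{\sqrt5}2\mp2\zeta(y)\Big),$$

provided that $2C_1\gamma\le\vartheta h^{s-1}$.

Let $\Lambda_\pm$ be the average of the right side over the price law. With $\theta=(4-\sqrt5)\vartheta h^s$, we have $\Lambda_++\Lambda_-=\theta$ and $\Lambda_\pm\ge-\theta$. Take

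$$h=\max\big\{n^{-1/(2s+1)},\ (2C_1\gamma/\vartheta)^{1/(s-1)}\big\},\qquad m=\frac1{nh^{2s+1}}\le1 .$$

For $s=1$, omit the second term; the proviso then holds because $\delta_1$ is small. Lemma D.2 gives expected regret at least $c\,mh^s=c/(nh^{s+1})\ge c\,\mathfrak r_{\rm det}(n,\delta)$.

**Part (iii).** If $s=1$ or $\gamma<n^{-(s-1)/(2s+1)}$, then $\mathfrak r_{\rm det}=n^{-s/(2s+1)}\ge\mathfrak r_{\rm rand}$, and part (ii) applies. So assume $s>1$ and $\gamma\ge n^{-(s-1)/(2s+1)}$.

Use $d$ equally likely contexts. Context $j$ has demand $D_{\sigma_j}$, where

$$D_\pm(p)=\frac14\int_0^{1/p}\big(1+\gamma g_\pm(t)\big)\,dt .$$

The functions $g_\pm$ are chosen in Step 3. They will be smooth and nonincreasing on $[0,2]$, equal to $\vartheta$ on $[0,1]$, and equal to $0$ on $[3/2,2]$.

**Step 1. An exactly optimal policy.** Put $f_\pm=\gamma^{-1}\log(1+\gamma g_\pm)\in[0,\vartheta]$. For $a\in[a_0,1]$, define

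$$r_{\pm,a}(v)=\Big(\frac12+af_\pm(1/v)-\frac a2\int_0^2f_\pm\Big)\mathbf 1\{v\ge1/2\}.$$

This function is nonnegative, nondecreasing and constant on $[1,\infty)$, and $\int r_{\pm,a}\,dv/v^2=1$. It is therefore the payment function of the price law $p^{-1}dr_{\pm,a}(p)$. Let $\pi_{\sigma,a}$ use $r_{\sigma_j,a}$ in context $j$.

Consider the tilted law $\mathbf Q_a=\mathbf Q_{\pi_{\sigma,a},a}$ of Lemma 2.6(ii). In context $j$ and for $v\ge1/2$, its $\mathbf P_0$-density is proportional to $1/(1+\gamma g_{\sigma_j}(1/v))$. Hence $\mathbf Q_a(V\ge p\mid X=j)$ is proportional to $1/p$ on $\mathcal P$. So all policies earn the same revenue under $\mathbf Q_a$.

The divergence of $\mathbf Q_a$ is continuous in $a$. By Lemma 2.6(ii), it is at least $\delta$ at $a_0$ and at most $\delta$ at $1$. Choose $a$ where it equals $\delta$, and call the resulting policy $\pi_\sigma$. For every policy $\pi$,

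$$R_\delta(\pi)\le\mathbb E_{\mathbf Q_a}r_\pi=\mathbb E_{\mathbf Q_a}r_{\pi_\sigma}=R_\delta(\pi_\sigma).$$

Let $\Pi=\{\pi_\sigma:\sigma\in\{+,-\}^d\}$. It has at most $2^d$ members, so its pseudo-dimension is at most $d$.

**Step 2. Separation.** Since $R_\delta(\pi_\sigma)\ge R_\delta(\pi\oplus\pi_\sigma)$, Lemma 4.2 gives $\mathrm{Reg}(\pi)\ge c_2\gamma\,\Delta(\pi,\pi_\sigma)$. By Lemma 2.7, we may therefore use in Lemma D.2 the nonnegative losses

$$\Lambda_\pm=c_2\gamma\inf_{a\in[a_0,1]}\int\big(r_\pi(j,v)-r_{\pm,a}(v)\big)^2\frac{dv}{v^2}.$$

In the variable $t=1/v$, the difference $r_{+,a}-r_{-,a'}$ equals $b+af_+-a'f_-$ for some number $b$. Let $N$ be its norm in $L_2[0,2]$.

Restricting to $[3/2,2]$ gives $|b|\le\sqrt2N$. Restricting to $[0,1]$ then gives $|a-a'|f_-(0)\le3N$. Since $0\le f_-\le f_-(0)$, it follows that $a\|f_+-f_-\|_2\le CN$. Finally, $|f_+-f_-|\ge|g_+-g_-|/2$. By the triangle inequality,

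$$\Lambda_++\Lambda_-\ge c\gamma\|g_+-g_-\|_2^2 . \tag{14}$$

**Step 3. The perturbation.** Take $h=\max\{(n\gamma)^{-1/(s+2)},\,n^{-1/(2s)}\}$. Then $h\le n^{-1/(2s+1)}$, so $\gamma h^{1-s}\ge1$.

Fix a smooth nonincreasing function $F$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $F'\le-1$ on $[1/4,3/4]$. Fix a smooth function $\zeta_1\not\equiv0$ supported in $[1/4,3/4]$, with $|\zeta_1''|\le1/2$. Set

$$g_\pm(t)=g_0(t)\pm\frac{\vartheta h^{s-1}}\gamma\sum_{i=1}^J\zeta_1'\Big(\frac{t-t_i}h\Big),$$

where $g_0$, $J$ and the points $t_i$ are chosen as follows.

- *Case $\gamma h^{2-s}\le1/4$.* Take $J=\lceil\gamma h^{1-s}\rceil$, so that $Jh\le1/2$. Put $t_i=1+(i-1)/(2J)$ and $g_0(t)=(\vartheta/J)\sum_iF((t-t_i)/h)$.
- *Case $\gamma h^{2-s}>1/4$.* Take $J=\lfloor1/(4h)\rfloor$, $t_i=9/8+(i-1)h$ and $g_0(t)=\vartheta F(2t-2)$.

In both cases the bumps have disjoint supports, and $J\asymp\min\{\gamma h^{1-s},h^{-1}\}$. On those supports $g_0'\le-\vartheta h^{s-2}/(2\gamma)$. So $g_\pm$ is nonincreasing.

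For Assumption 2.4 we need $\gamma g_\pm$ to be $(s-1)$-smooth with a bounded constant. This is clear for the bumps, and for $g_0$ in the second case. In the first case, the $j$-th derivative of $\gamma g_0$ is $\mathcal O(h^{s-1-j})$ for $j\ge1$, which suffices when $s>2$. When $1<s\le2$, the even spacing of the steps bounds an increment of $\gamma g_0$ over a distance $t\le2$ by

$$C\min\{h^{s-2}t,\ h^{s-1}+\gamma t\}\le Ct^{s-1}.$$

By the choice of $h$, we have $nJh^{2s+1}\asymp n\min\{\gamma h^{s+2},h^{2s}\}=1$. Hence

$$n\|D_+-D_-\|_2^2\le C\vartheta^2nJh^{2s+1}\le C\vartheta^2,$$

and Lemma D.2 applies with $m=1$. By (14), the expected regret is at least

$$c\,\frac{Jh^{2s-1}}\gamma\ge\frac c{n\gamma h^2}=c\min\big\{(n\gamma)^{-\frac s{s+2}},\ \gamma^{-1}n^{-\frac{s-1}s}\big\}\ge c\,\mathfrak r_{\rm rand}(n,\delta).\qquad∎$$

### C.3. Other Divergences

**Proof of Proposition 4.6.** The proofs of the listed results use the divergence in only three ways: through (6), through Lemma 2.6(i), and through a worst-case density within $C\gamma$ of one. We verify each.

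The conjugate $\Phi^*$ is smooth near zero, with $\Phi^*(y)=y+y^2/2+\mathcal O(y^3)$. So $\chi(z)\to z^2/2$ in $C^3$ on compact sets as $\gamma\to0$. For any fixed $a_0$ and small $\gamma$, this gives (6). Strong concavity then follows as in Appendix A.

For $\chi(z)=z^2/2$, the function $\mathbb E[a(1+\chi(z))]$ is minimized at $(a,\beta)=(\sqrt{\mathrm{Var}(r)/2},\,\mathbb Er)$. If $a_0$ is small, this point is at a constant distance from the boundary of $\Xi$, uniformly over policies. By uniform convergence and strong convexity, the maximizer of $W(\pi,\cdot)$ is therefore interior for small $\gamma$.

At that maximizer, put $Z=(\Phi^*)'(\gamma z)=1+\gamma\chi'(z)$. The first-order conditions are

$$\mathbb E\chi'(z)=0,\qquad \mathbb E[z\chi'(z)-\chi(z)]=1 .$$

They say that $\mathbb EZ=1$ and $\mathbb E\Phi(Z)=\gamma^2$. So $Z$ is a feasible density that attains equality in (5). It follows that $R_\delta(\pi)=\max_\Xi W(\pi,\cdot)=\mathbb E[Zr]$. Finally, $|Z-1|\le C\gamma$, which also gives $R_\delta(\pi)\ge c$. ∎

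## D. Proof of Auxiliary Results

Both lemmas are variants of standard tools. The first uses offset symmetrization (Liang et al., 2015). The second is Assouad's method (Tsybakov, 2009), adapted to losses that may be negative.

**Lemma D.1.** *Let $\mathcal G$ be a class of functions bounded by one. Suppose it has an $L_1$ cover of radius $1/T$ and size at most $e^H$ under every finitely supported probability measure. Put $N=H+\log(T/\epsilon)$. With probability at least $1-\epsilon$, every $G\in\mathcal G$ satisfies*

$$|(\mathbb E_T-\mathbb E)G|\le C\big(\sqrt{N\,\mathbb EG^2/T}+N/T\big).$$

**Proof.** Fix $t\in(0,1/2]$. Let $G_i$ and $G_i'$ be the values of $G$ on the sample and on an independent copy, and let $\sigma_i$ be independent random signs. By Jensen's inequality and symmetry,

$$\mathbb E\exp\Big(tT\sup_G\big[\pm(\mathbb E_T-\mathbb E)G-t(\mathbb E_T+\mathbb E)G^2\big]\Big)\le\mathbb E\sup_G\exp\Big(t\sum_i\big[\sigma_i(G_i-G_i')-t(G_i^2+G_i'^2)\big]\Big).$$

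Condition on both samples. For a fixed $G$, the expectation over the signs is at most one, because $(G_i-G_i')^2/2\le G_i^2+G_i'^2$. Passing to a cover on the $2T$ points changes the exponent by at most a constant. So the right side is at most $Ce^H$. The same argument applies to the class of squares.

Apply Markov's inequality, with a union bound over both signs and over dyadic $t\in[1/T,1/2]$. With probability at least $1-\epsilon$,

$$|(\mathbb E_T-\mathbb E)G|\le t(\mathbb E_T+\mathbb E)G^2+CN/(tT)$$

for all such $t$, and for all members of $\mathcal G$ and their squares. For the squares, $t=1/2$ and $G^4\le G^2$ give $\mathbb E_TG^2\le3\,\mathbb EG^2+CN/T$. Substitute this bound and optimize over $t$. ∎

**Lemma D.2.** *Let the logging policy be uniform on $[1/2,1]$. For $\sigma\in\{+,-\}^d$, let contexts $1,\dots,d$ each have probability $m/d$ and demand $D_{\sigma_j}$, with $D_\pm\in[1/8,7/8]$. Suppose nothing else in the law depends on $\sigma$. Assume that every allowed output $\pi$ satisfies*

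$$\mathrm{Reg}_\sigma(\pi)\ge\frac md\sum_{j=1}^d\Lambda_{\sigma_j}(M_j^\pi),$$

*where $\Lambda_++\Lambda_-\ge\theta>0$ and $\Lambda_\pm\ge-\theta$. If $(Tm/d)\|D_+-D_-\|_2^2\le1/200$, then every learner has $\max_\sigma\mathbb E_\sigma\mathrm{Reg}_\sigma(\hat\pi)\ge m\theta/8$.*

**Proof.** Consider two sign vectors that differ only in coordinate $j$. Since $\mathrm{kl}(q\|q')\le\frac{64}7(q-q')^2$ on $[1/8,7/8]$, the KL divergence between their sample laws is at most

$$\tfrac{128}7\,(Tm/d)\,\|D_+-D_-\|_2^2\le\tfrac18 .$$

By Pinsker's inequality, their total variation distance $\tau$ is at most $1/4$. Split each law into the common part, of mass $1-\tau$, and a remainder of mass $\tau$. This gives

$$\mathbb E_+\Lambda_++\mathbb E_-\Lambda_-\ge\theta(1-\tau)-2\theta\tau\ge\theta/4 .$$

Average over $\sigma$ and sum over $j$. ∎
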